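\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent{\em #1}}

\title{An Exact Depth--Width Trade-off for the Super-linearization of a Family of Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas and Chen proved that a polynomial system is super-linearizable if the weights of its dependency graph multiply to a constant around each cycle. Such a system is a cascade of linear blocks, and their algorithm lowers the depth of the cascade while enlarging the blocks. We find the best possible exchange of depth for block size on an explicit family. For $\ell\ge1$ and $K\ge3$, we give a system on $\R^{2\ell+1}$, of degree $\ell(K-1)$ and with acyclic graph, and determine exactly which block sizes allow it to be embedded in a cascade of depth $k$. Embeddings are global, continuous, one-to-one maps sending trajectories to trajectories without changing time. The largest block must have size at least $K^{\lfloor \ell/(k+1)\rfloor}$, and one more than this suffices. The lower bound allows any number of blocks and arbitrary couplings between them, while the matching construction is polynomial. We deduce that, for each fixed $k$, some quadratic systems with acyclic graph require blocks of size exponential in their dimension.
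\end{abstract}

\section{Introduction}

Since Koopman~\cite{koopman} and Carleman~\cite{carleman}, nonlinear systems have been simplified by adding functions of the state to the list of variables. A system is called super-linearizable when finitely many such observables make it linear. Belabbas and Chen~\cite{BC} showed that this is the case for every polynomial system meeting a condition on the cycles of its weighted dependency graph. They arrange the strong components of the graph in layers, each of which is a linear system driven by the preceding ones, and absorb the layers into a growing linear system, one at a time.

We study in this paper how much this procedure can be improved. Suppose that one may use nonpolynomial observables, change coordinates by a homeomorphism, and stop with a few layers left, coupled by any functions whatsoever. How large must the linear blocks be?

The simplest instance of the obstruction we find is the system
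\begin{equation}\label{eq:dan}
\dot a=0,\qquad \dot x=a,\qquad \dot y=q'(x),
\end{equation}
where $q$ is a polynomial of degree $K\ge3$ with $K$ distinct real roots. The variable $y$ and its first $K$ derivatives form a chain of $K+1$ integrators. As $a\to0$, the trajectory $x=at$, $y=q(at)/a$ breaks into $K$ lines, one above each root of $q$. A continuous observable must converge along all these lines at once. We will see that this forces a block of size at least $K+1$ in every continuous one-to-one linearization.

Our main result concerns a system made of $\ell$ nested copies of~\eqref{eq:dan}. It embeds in a cascade whose layers have blocks of sizes at most $w_0+1,w_1,\ldots,w_k$ {\em if and only if the integers $w_0,\ldots,w_k$ have, in total, more than $\ell$ digits in base $K$}. The criterion is the same for continuous embeddings with arbitrary couplings as for polynomial embeddings with polynomial couplings. It follows that, at every depth, removing a single layer can require blocks whose size is not bounded in terms of the dimension. The degree of these examples grows with $K$, but we also derive from them an exponential lower bound for quadratic systems.

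The least number of observables of a super-linearization has been studied in~\cite{visible,ko}, where the target is linear and contains the original state. Harshana and Belabbas~\cite{HB} add observables until the cycle condition holds, without controlling the depth. For continuous or smooth embeddings in linear systems, the works~\cite{LOS,KA,AK} give obstructions, characterizations and examples concerning {\em existence}, which is guaranteed for our systems by~\cite{BC}. Depth has also been investigated for state-space models in machine learning~\cite{zubic,heo}. Those results concern the response to input sequences, whereas here there is no input and the whole initial state is available to the embedding. We know of no earlier lower bound for continuous embeddings in cascades of prescribed positive depth.

Three known ideas lie behind the proof. System~\eqref{eq:dan} is the standard additive group action on the Danielewski surfaces $ay-q(x)=\mathrm{const}$, whose orbit spaces are well known to be nonseparated~\cite{fieseler}. Detecting Jordan blocks through long-time limits of trajectories is a tool in the topological classification of linear flows~\cite{BW}. Finally, composing an oscillating map with itself is the source of Telgarsky's depth separation for neural networks~\cite{telgarsky}.

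Section~\ref{sec:result} contains the statements. Section~\ref{sec:proof} contains the proofs and an algorithm producing the optimal cascades, and Section~\ref{sec:summary} lists what is left open.

\head{Terminology and notation used.} We write $e^{tf}$ for the flow of a vector field $f$ and $\cL_f$ for the Lie derivative along $f$. The {\em weighted dependency graph} (WDG) of $f$ has one node per variable, and an edge of weight $\partial f_j/\partial x_i$ from node $i$ to node $j$ whenever this weight is not identically zero. The {\em cycle condition} of~\cite{BC} asks that the product of the weights around each cycle be constant. Contracting the strong components and deleting self-loops gives the {\em skeleton graph}, whose {\em depth} is the largest number of edges in a path. Empty products equal $1$, and the zero polynomial has degree $-\infty$.

\section{Statement of the Results}\label{sec:result}

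We first describe the systems that we allow as targets.

\begin{definition}[Cascade]\label{def:cascade}
A {\em cascade of depth $k$} is a system with state $z=(z_0,\ldots,z_k)$, $z_m\in\R^{n_m}$, of the form
\begin{equation}\label{eq:cascade}
\dot z_m=A_mz_m+g_m(z_0,\ldots,z_{m-1}),\qquad 0\le m\le k,
\end{equation}
where the $A_m$ are real block diagonal matrices, $g_0$ is a constant vector, and the {\em couplings} $g_1,\ldots,g_k$ are arbitrary functions. The {\em width} of the layer $z_m$ is the size of the largest diagonal block of $A_m$. The cascade is {\em polynomial} if its couplings are.
\end{definition}

Layers may be empty, so a cascade of depth $k$ is also one of depth $k+1$. Cascades of depth $0$ are affine systems. Note that a bound on the widths does not restrict the dimensions $n_m$.

A polynomial system that meets the cycle condition and has a skeleton graph of depth $k$ is a polynomial cascade of depth $k$ whose blocks are the strong components~\cite{BC}. Indeed, an edge inside a strong component lies on a cycle, so its weight divides a nonzero constant and is constant. One then places a component in layer $m$ if the longest path of the skeleton graph ending at it has length $m$. Conversely, a polynomial cascade meets the cycle condition, since each cycle stays inside a block.

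\begin{definition}[Embedding]\label{def:embedding}
Let $f$ be a complete vector field on $\R^n$. An {\em embedding} of $\dot\xi=f(\xi)$ in the cascade~\eqref{eq:cascade} is a continuous one-to-one map $\phi=(\phi_0,\ldots,\phi_k)$ on $\R^n$ such that, for every $\xi\in\R^n$, the curve $t\mapsto\phi(e^{tf}\xi)$ is differentiable and solves~\eqref{eq:cascade}.
\end{definition}

These are the continuous one-to-one immersions of~\cite{LOS}. We do not ask that $\phi^{-1}$ be continuous. Each iteration of the algorithm of~\cite{BC} yields a polynomial embedding in a cascade with one layer fewer.

We next introduce the family of examples. Fix integers $\ell\ge1$ and $K\ge3$. Let $q$ be a real polynomial of degree $K$ with $K$ distinct real roots, at least one positive and one negative, and with
$$
q(0)=0,\qquad q'(0)=1.
$$
For instance, $q(x)=x-x^3$ will do for $K=3$. Consider the system with state $\xi=(a_0,\ldots,a_{\ell-1},x_0,\ldots,x_\ell)\in\R^{2\ell+1}$ given by
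\begin{equation}\label{eq:main}
\begin{cases}
\dot a_j=0, & 0\le j<\ell,\\
\dot x_j=c_j\,q'(x_0)\cdots q'(x_{j-1}), & 0\le j\le\ell,
\end{cases}
\qquad\text{where } c_j:=\prod_{i=j}^{\ell-1}a_i.
\end{equation}
It has degree $\ell(K-1)$. Its WDG has no cycle, so the cycle condition holds, and its skeleton graph has depth $\ell+1$. Its flow is polynomial in $(t,\xi)$, as one sees by successive integrations.

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $k\ge0$ and let $w_0,\ldots,w_k$ be positive integers. The following are equivalent:
\begin{enumerate}
\item[(i)] System~\eqref{eq:main} embeds in a cascade of depth $k$ whose layers have widths at most $w_0+1,w_1,\ldots,w_k$, respectively.
\item[(ii)] There is such an embedding for which the cascade and the map $\phi$ are polynomial, and all coordinates of $\xi$ are among the entries of $\phi$.
\item[(iii)] The widths satisfy
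\begin{equation}\label{eq:digits}
\sum_{m=0}^k\big(1+\lfloor\log_K w_m\rfloor\big)\ \ge\ \ell+1.
\end{equation}
\end{enumerate}
\end{theorem}

Taking all the $w_m$ equal gives the following.

\begin{corollary}\label{cor:uniform}
Let $k\ge0$ and $W:=K^{\lfloor\ell/(k+1)\rfloor}$.
\begin{enumerate}
\item Every cascade of depth $k$ in which~\eqref{eq:main} embeds has a block of size at least $W$, and at least $W+1$ if $k=0$.
\item System~\eqref{eq:main} embeds polynomially in a polynomial system that meets the cycle condition, has a skeleton graph of depth at most $k$, and has strong components of at most $W+1$ nodes. Its dimension is at most $2\ell+(\ell+1)(W+1)$.
\item There is a polynomial system on $\R^{3\ell+2}$ that meets the cycle condition, has a skeleton graph of depth $\ell$ and strong components of at most two nodes, and embeds in no cascade of depth $\ell-1$ whose blocks all have size less than $K$.
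\end{enumerate}
\end{corollary}

For $\ell=1$ and $k=0$, the first item shows that super-linearizable polynomial systems on $\R^3$ can require continuous linear embeddings of arbitrarily large dimension.

To compare with the algorithm of~\cite{BC}, stop it on~\eqref{eq:main} when the depth has come down to $k\le\ell$. Its linear layer then contains $x_{\ell-k}$, which generically has degree $K^{\ell-k}$ in time, so this layer has width at least $K^{\ell-k}+1$. The choice $(w_0,\ldots,w_k)=(K^{\ell-k},1,\ldots,1)$ gives equality in~\eqref{eq:digits}. By spreading the work over all the layers, one can lower the exponent from $\ell-k$ to $\lfloor\ell/(k+1)\rfloor$, and no further.

Large blocks are also needed when the degree is two.

\begin{theorem}\label{thm:quadratic}
For all integers $k\ge0$ and $r\ge1$, there is a quadratic system with acyclic WDG, of dimension at most $66(k+2)^2r$, such that every cascade of depth $k$ in which it embeds has a block of size greater than $2^r$.
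\end{theorem}

The trajectories of a quadratic system on $\R^n$ with acyclic WDG are polynomials of degree less than $2^n$. The coordinates and their derivatives therefore embed it in a linear system with blocks of size at most $2^n$. For each fixed $k$, the worst-case width for such systems is thus $2^{\Theta(n)}$.

\begin{remark}
Both requirements of Definition~\ref{def:embedding} are needed for the lower bounds. Without continuity, one can label each orbit by a real number and record the time elapsed along it; compare~\cite[Example~2]{LOS}. If one only asks that the trajectories of~\eqref{eq:main} be projections of trajectories of the cascade, then $\dot\eta=0$, $\dot\theta=1$, $\dot\xi=f(e^{\theta f}\eta)$ does so with depth and widths equal to $1$. For affine targets, this second distinction is immaterial: a super-linearization in the sense of~\cite{BC}, with continuous observables, becomes an embedding once the unobservable subspace is factored out.
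\end{remark}

\section{Proofs of the Theorems and an Algorithm}\label{sec:proof}

Throughout this section, $f$ is the vector field of~\eqref{eq:main} and $\cL:=\cL_f$.

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with a statement about polynomials in one variable. If they converge in $K$ windows that drift apart, then the degree of the limit is smaller by a factor of $K$. For $\lambda\in\C$ and an integer $r\ge0$, set
$$
\rho_\lambda(r):=
\begin{cases}
0 & \text{if } \re\lambda\ne0,\\
\lceil r/K\rceil & \text{if } \lambda=0,\\
\lfloor r/K\rfloor & \text{if } \re\lambda=0 \text{ and } \lambda\ne0.
\end{cases}
$$

\begin{proposition}\label{prop:windows}
For each real $T>0$, let $p_T$ be a complex polynomial of degree less than $r$. Suppose that the limit
$$
P_\tau(u):=\lim_{T\to\infty}e^{\lambda T\tau}\,p_T(T\tau+u)
$$
exists for every root $\tau$ of $q$ and every $u\in\R$. Then $P_0$ is a polynomial of degree less than $\rho_\lambda(r)$.
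\end{proposition}

\begin{proof}
For polynomials of bounded degree, pointwise convergence implies convergence of the coefficients. Each $P_\tau$ is thus a polynomial of degree less than $r$, and
\begin{equation}\label{eq:jets}
e^{\lambda T\tau}p_T^{(j)}(T\tau)\to P_\tau^{(j)}(0)\qquad\text{for all } j\ge0.
\end{equation}

Suppose first that $\re\lambda\neq0$. Since $q$ has roots of both signs, there is a root $\tau$ with $\varepsilon:=\tau\re\lambda>0$. By~\eqref{eq:jets}, $p_T^{(j)}(T\tau)=O(e^{-\varepsilon T})$ for all $j$. Taylor's formula at $T\tau$ gives $p_T(u)=O(T^re^{-\varepsilon T})$ for each fixed $u$, so $P_0=0$.

Suppose now that $\re\lambda=0$ and $P_0\ne0$. Let $\nu:=\deg P_0$, so that $P_0^{(\nu)}(0)\ne0$, and let $R_T(y):=T^{-\nu}p_T(Ty)$. Since $|e^{\lambda T\tau}|=1$, it follows from~\eqref{eq:jets} that, at every root $\tau$,
\begin{equation}\label{eq:scaled}
R_T^{(j)}(\tau)\to0\ \text{ for } j<\nu,
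\qquad
R_T^{(\nu)}(\tau)=e^{-\lambda T\tau}P_\tau^{(\nu)}(0)+o(1).
\end{equation}

\head{Case $\lambda=0$:} We must show that $K\nu<r$. If not, then $\deg R_T<K\nu$. By Hermite interpolation, $R_T$ is a fixed linear function of its derivatives of order less than $\nu$ at the $K$ roots. Its coefficients therefore tend to $0$, which contradicts $R_T^{(\nu)}(0)\to P_0^{(\nu)}(0)$.

\head{Case $\lambda\ne0$:} We must show that $K(\nu+1)\le r$. If not, then $\deg R_T\le K(\nu+1)-2$, so the residues of $R_T/q^{\nu+1}$ sum to zero. The residue at $\tau$ equals $R_T^{(\nu)}(\tau)/(\nu!\,q'(\tau)^{\nu+1})$ plus a linear combination, with coefficients independent of $T$, of the $R_T^{(j)}(\tau)$ with $j<\nu$. Hence, by~\eqref{eq:scaled},
$$
\sum_\tau\beta_\tau e^{-\lambda T\tau}\to0\quad\text{as } T\to\infty,
\qquad\text{where }\beta_\tau:=\frac{P_\tau^{(\nu)}(0)}{\nu!\,q'(\tau)^{\nu+1}}.
$$
Since $\lambda$ is imaginary and nonzero, the average of this sum over $T\in[0,L]$ tends to $\beta_0$ as $L\to\infty$. Thus $\beta_0=0$, a contradiction.
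\end{proof}

We next single out the trajectories to which the proposition will be applied.

\begin{definition}\label{def:gamma}
For $0\le s\le\ell$, let $\Gamma_s$ be the family of curves, indexed by positive constants $a_s,\ldots,a_{\ell-1}$, given by
$$
a_j=x_j=0\ \ (j<s),\qquad x_s(t)=c_st,\qquad x_{j+1}(t)=\frac{q(x_j(t))}{a_j}\ \ (s\le j<\ell).
$$
A function $h:\R^{2\ell+1}\to\C$ has {\em type $(\lambda,r)$ on $\Gamma_s$} if, for every $\gamma\in\Gamma_s$, the function $e^{-\lambda t}h(\gamma(t))$ is a polynomial in $t$ of degree less than $r$.
\end{definition}

These curves are trajectories of~\eqref{eq:main}. Indeed, $c_j=0$ for $j<s$, the equation for $x_s$ holds because $q'(0)=1$, and the remaining equations follow from $\dot x_{j+1}=q'(x_j)\dot x_j/a_j$. None of them is constant, since $c_s>0$. Type $(0,1)$ means that $h$ is constant along each of them, and type $(\lambda,0)$ that it vanishes there.

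\begin{proposition}\label{prop:descent}
Let $s<\ell$. A continuous function of type $(\lambda,r)$ on $\Gamma_s$ has type $(\lambda,\rho_\lambda(r))$ on $\Gamma_{s+1}$.
\end{proposition}

\begin{proof}
Let $h$ be such a function, and let $\gamma\in\Gamma_{s+1}$ have parameters $a_{s+1},\ldots,a_{\ell-1}$. For $T>0$, let $\gamma^T\in\Gamma_s$ have the same parameters together with $a_s:=1/(c_{s+1}T)$. Along $\gamma^T$,
$$
x_s(t)=t/T,\qquad x_{s+1}(t)=c_{s+1}T\,q(t/T).
$$
Fix a root $\tau$ of $q$ and a real $u$, and evaluate at $t=T\tau+u$. As $T\to\infty$,
$$
a_s\to0,\qquad x_s\to\tau,\qquad x_{s+1}\to c_{s+1}q'(\tau)u.
$$
The coordinates $x_{s+2},\ldots,x_\ell$ are polynomials in $x_{s+1}$ with coefficients independent of $T$, and all other coordinates are fixed. Hence $\gamma^T(T\tau+u)$ converges to a point $\gamma_\tau(u)\in\R^{2\ell+1}$. Because $q'(0)=1$, we have $\gamma_0=\gamma$.

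Write $h(\gamma^T(t))=e^{\lambda t}p_T(t)$ with $\deg p_T<r$. By continuity of $h$,
$$
e^{\lambda T\tau}p_T(T\tau+u)\to e^{-\lambda u}h(\gamma_\tau(u)).
$$
Proposition~\ref{prop:windows} now gives the claim.
\end{proof}

The last ingredient is algebraic and will provide the matching construction. The polynomials
$$
b_j:=a_jx_{j+1}-q(x_j),\qquad 0\le j<\ell,
$$
satisfy $\cL b_j=0$, because $a_jc_{j+1}=c_j$. Let $B_s$ be the real algebra generated by all the $a_j$, all the $b_j$, and $x_0,\ldots,x_{s-1}$.

\begin{proposition}\label{prop:algebra}
For $0\le j\le\ell$, we have $\cL^{K^j+1}x_j=0$. For $1\le s\le j\le\ell$, we have $\cL^{K^{j-s}}x_j\in B_s$.
\end{proposition}

\begin{proof}
Along a trajectory on which no $a_i$ vanishes, $x_0$ is affine in $t$ and $x_{j+1}=(b_j+q(x_j))/a_j$, so $x_j$ has degree $K^j$ in $t$. Thus $\cL^{K^j+1}x_j$ vanishes on a dense set, and hence everywhere.

For the second claim, put $c:=c_{s-1}$ and $N:=K^{j-s}$. Since $c$ divides $c_i$ for $i<s$, the derivation $\cL$ maps each generator of $B_s$ into $cB_s$. It follows that $\cL B_s\subseteq cB_s$ and, since $\cL c=0$, that
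\begin{equation}\label{eq:divisible}
\cL^NB_s\subseteq c^NB_s.
\end{equation}
Define monomials by $D_s:=a_{s-1}$ and $D_{i+1}:=a_iD_i^K$. We claim that $D_ix_i\in B_s$ for $s\le i\le\ell$. This holds for $i=s$, as $D_sx_s=b_{s-1}+q(x_{s-1})$. It passes from $i$ to $i+1$ because
\begin{equation}\label{eq:clear}
D_{i+1}x_{i+1}=D_i^K\big(b_i+q(x_i)\big)
\end{equation}
is a polynomial in $b_i$, $D_i$ and $D_ix_i$. Now $D_j=\prod_{i=s-1}^{j-1}a_i^{K^{j-1-i}}$ divides $c^N$, so $c^Nx_j\in B_s$. By~\eqref{eq:divisible},
$$
c^N\cL^Nx_j=\cL^N(c^Nx_j)\in c^NB_s,
$$
and we conclude by cancelling $c^N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\sigma_m:=1+\lfloor\log_Kw_m\rfloor$, so that
$$
K^{\sigma_m-1}\le w_m<K^{\sigma_m}.
$$
Let $s_0:=0$ and $s_{m+1}:=s_m+\sigma_m$. Condition~\eqref{eq:digits} reads $s_{k+1}>\ell$. Clearly (ii) implies (i).

\head{(i) implies (iii):} Let $\phi$ be an embedding as in (i), and suppose that $s_{k+1}\le\ell$. We prove the following by induction on $m=0,\ldots,k+1$:
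\begin{center}
$(*_m)$\quad $\phi_0,\ldots,\phi_{m-1}$ are constant along each trajectory in $\Gamma_{s_m}$.
\end{center}
The statement $(*_0)$ is empty, and $(*_{k+1})$ contradicts the injectivity of $\phi$.

Assume $(*_m)$ for some $m\le k$. Since $\rho_0(1)=1$, Proposition~\ref{prop:descent} shows that $\phi_0,\ldots,\phi_{m-1}$ are also constant along each trajectory in $\Gamma_{s_{m+1}}$. It remains to treat $\phi_m$. For $\gamma\in\Gamma_{s_m}$, the curve $z(t):=\phi_m(\gamma(t))$ satisfies
\begin{equation}\label{eq:frozen}
\dot z=A_mz+\bar g,
\end{equation}
where $\bar g$ may depend on $\gamma$ but not on $t$. For an eigenvalue $\lambda$ of $A_m$, let $E_\lambda$ be its spectral projection and $r_\lambda$ the size of its largest complex Jordan block. We show that each $E_\lambda\phi_m$ is constant along each trajectory in $\Gamma_{s_{m+1}}$. This suffices, since the $E_\lambda$ sum to the identity.

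Consider first $\lambda=0$. We claim that the entries of $E_0\phi_m$ have type $(0,w_m+1)$ on $\Gamma_{s_m}$. If $m\ge1$, then $r_0\le w_m$, and~\eqref{eq:frozen} gives $\ddot z=A_m\dot z$. So $E_0\dot z$ is a polynomial of degree less than $w_m$, and the claim follows. If $m=0$, we use that~\eqref{eq:main} has an equilibrium $\xi^*$: take all $a_j=0$ and let $x_0$ be a real root of $q'$. Then $z-\phi_0(\xi^*)$ solves $\dot y=A_0y$, and the claim follows from $r_0\le w_0+1$. We now apply Proposition~\ref{prop:descent} $\sigma_m$ times. Since $\lceil(w_m+1)/K^{\sigma_m}\rceil=1$, the entries of $E_0\phi_m$ have type $(0,1)$ on $\Gamma_{s_{m+1}}$.

Consider next $\lambda\ne0$. Fix $\theta\in\R$ and define the continuous function
$$
\Delta_\theta(\xi):=E_\lambda\big(\phi_m(e^{\theta f}\xi)-\phi_m(\xi)\big).
$$
By~\eqref{eq:frozen}, $z(t+\theta)-z(t)$ solves $\dot y=A_my$. The entries of $\Delta_\theta$ thus have type $(\lambda,r_\lambda)$ on $\Gamma_{s_m}$. If $\re\lambda\ne0$, they vanish along $\Gamma_{s_{m+1}}$ by Proposition~\ref{prop:descent}, as $\sigma_m\ge1$. If $\re\lambda=0$, then $\lambda$ is not real. The blocks of $A_m$ are real and of size at most $w_m+1$, so $r_\lambda\le(w_m+1)/2\le w_m$. Hence $\lfloor r_\lambda/K^{\sigma_m}\rfloor=0$, and $\sigma_m$ applications of Proposition~\ref{prop:descent} show again that $\Delta_\theta$ vanishes along $\Gamma_{s_{m+1}}$. As $\theta$ is arbitrary, $E_\lambda\phi_m$ is constant along these trajectories. This proves $(*_{m+1})$.

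\head{(iii) implies (ii):} Place each $a_j$ and each $b_j$ in layer $0$, as a block of size one with zero dynamics. Since $s_{k+1}>\ell$, each $j\in\{0,\ldots,\ell\}$ satisfies $s_m\le j<s_{m+1}$ for exactly one $m\le k$. Place in that layer the block
\begin{equation}\label{eq:block}
\big(x_j,\cL x_j,\ldots,\cL^{N_j-1}x_j\big),\qquad
N_j:=\begin{cases}K^j+1&\text{if } m=0,\\ K^{j-s_m}&\text{if } m\ge1.\end{cases}
\end{equation}
As $j-s_m\le\sigma_m-1$, its size is at most $w_0+1$ if $m=0$, and at most $w_m$ otherwise. The derivative of each entry but the last is the next entry. By Proposition~\ref{prop:algebra}, the derivative of the last entry is zero if $m=0$. If $m\ge1$, it is a polynomial in the generators of $B_{s_m}$, all of which are variables of earlier layers. These equations define a polynomial cascade. The listed functions include every coordinate of $\xi$, so they form an embedding as in (ii).
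\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
If $W>1$ and $w_m=W-1$ for all $m$, the sum in~\eqref{eq:digits} equals $(k+1)\lfloor\ell/(k+1)\rfloor\le\ell$. This gives the first item, including the case $k=0$, where the excluded width is $w_0+1=W$. If $W=1$, then $k\ge1$ and there is nothing to prove.

If $w_m=W$ for all $m$, then~\eqref{eq:digits} holds, and the cascade constructed above has dimension at most $2\ell+(\ell+1)(W+1)$. We make its blocks strongly connected. Let $J$ be a block of size at least two. It is a chain of integrators, so there is a vector $v$ with $v$ and $Jv$ independent. Placing these two vectors at prescribed positions in a basis shows that no off-diagonal entry of $S^{-1}JS$ vanishes identically as a rational function of $S$. For generic $S$, all these entries are therefore nonzero. After such a linear change of variables in each block, the strong components are the blocks, and every edge of the skeleton graph leads to a later layer. This proves the second item.

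For $k=\ell$, we have $W=1$, and the resulting system has dimension $3\ell+2$. Any embedding of it gives, by composition, an embedding of~\eqref{eq:main}. By the first item, a cascade of depth $\ell-1$ in which it embeds has a block of size at least $K$. Since $K>2$, its own skeleton graph has depth exactly $\ell$. This proves the third item.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quadratic}}

Lowering the degree of a system to two by adding variables is classical~\cite{kerner}. Here we must do so without creating cycles, and with a number of variables that is logarithmic in $K$.

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Take $\ell:=k+1$, $K:=2^{r+1}-1$ and
$$
q(x):=\tfrac1K\im(1+\ii x)^K,\qquad\text{so that}\qquad q'(x)=\re(1+\ii x)^{K-1}.
$$
As $K$ is odd, $q$ has degree $K$. Its roots are $\tan(\pi j/K)$ for $|j|\le(K-1)/2$, and $q'(0)=1$. By Corollary~\ref{cor:uniform}, system~\eqref{eq:main} requires, at depth $k$, a block of size at least $K>2^r$. Since embeddings compose, it suffices to embed~\eqref{eq:main} in a quadratic system with acyclic WDG and of the stated dimension.

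For $0\le j\le\ell$ and $0\le e\le r$, define
$$
Q_j:=q'(x_j),\qquad F_j:=Q_0\cdots Q_{j-1},\qquad v_j:=c_jF_j,\qquad u_j:=\cL v_j,
$$
$$
y_{j,e}:=(1+\ii x_j)^{2^e-1},\qquad \tilde y_{j,e}:=v_j\,y_{j,e}.
$$
In particular, $y_{j,0}=1$ and $\tilde y_{j,0}=v_j$. With $\kappa_e:=\ii(2^{e+1}-1)$, we have
\begin{equation}\label{eq:squaring}
\cL x_j=v_j,\qquad
\cL y_{j,e+1}=\kappa_e\,y_{j,e}\,\tilde y_{j,e},\qquad
\cL\tilde y_{j,e+1}=u_j\,y_{j,e+1}+\kappa_e\,\tilde y_{j,e}^{\,2}.
\end{equation}
Moreover, $Q_j=\re(y_{j,r}^2)$ and $F_{j+1}=F_jQ_j$.

Form a list $h_1,\ldots,h_M$ of real polynomials as follows. Start with $a_0,\ldots,a_{\ell-1}$ and $c_0,\ldots,c_{\ell-1}$. Then, for $j=0,\ldots,\ell$ in turn, append
$$
F_j,\ v_j,\ u_j,\ x_j,\ y_{j,1},\ \tilde y_{j,1},\ \ldots,\ y_{j,r},\ \tilde y_{j,r},\ Q_j,
$$
where each complex polynomial stands for its real and imaginary parts. The length of the list is $M=2\ell+(\ell+1)(4r+5)\le11r(\ell+1)$.

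Assign $\delta_i:=1$ to the entries $F_j,v_j,Q_j$, assign $\delta_i:=2$ to the entries $u_j$, and assign $\delta_i:=0$ to all others. By~\eqref{eq:squaring} and the other identities above, $\cL h_i$ is a polynomial of degree at most two in the functions $\cL^\mu h_{i'}$ with $i'<i$ and $\mu\le\delta_i$. Let $\mu_i:=\sum_{i'>i}\delta_{i'}\le5(\ell+1)$, and take as variables
$$
\cL^\mu h_i,\qquad 1\le i\le M,\quad 0\le\mu\le\mu_i.
$$
By the Leibniz rule, the derivative of such a variable is a polynomial of degree at most two in the $\cL^{\mu'}h_{i'}$ with $i'<i$ and $\mu'\le\mu_i+\delta_i\le\mu_{i'}$. These are again variables. We obtain a quadratic system whose WDG is acyclic, since the index $i$ increases along every edge. The variables include all coordinates of $\xi$, so they define an embedding of~\eqref{eq:main}. Their number is at most $6(\ell+1)M\le66(k+2)^2r$.
\end{proof}

\subsection{Algorithm for Depth Reduction}

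The proof of Proposition~\ref{prop:algebra} gives the couplings in closed form, and the construction can be carried out as follows.

\medskip\noindent{\bf Input:} System~\eqref{eq:main} and positive integers $w_0,\ldots,w_k$.

\head{Step 1:} Compute $s_0,\ldots,s_{k+1}$. If $s_{k+1}\le\ell$, stop: no cascade with these widths exists.

\head{Step 2:} Form layer $0$ from the $a_j$, the $b_j$, and the chains~\eqref{eq:block} with $j<s_1$ and $j\le\ell$.

\head{Step 3:} For each remaining $j\le\ell$, find $m$ with $s_m\le j<s_{m+1}$, and set $s:=s_m$ and $N:=K^{j-s}$.
\begin{enumerate}
\item[\em 3.1:] Use~\eqref{eq:clear} to write $c_{s-1}^Nx_j=G(a,b,x_0,\ldots,x_{s-1})$ with $G$ a polynomial.
\item[\em 3.2:] Add to layer $m$ the chain~\eqref{eq:block}, driven by
$$
\Big(\sum_{i<s}\frac{c_i}{c_{s-1}}\,q'(x_0)\cdots q'(x_{i-1})\,\frac{\partial}{\partial x_i}\Big)^{N}G,
$$
where $a$ and $b$ are held fixed in the differentiation.
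\end{enumerate}

\noindent{\bf Output:} A polynomial cascade of depth $k$ with widths at most $w_0+1,w_1,\ldots,w_k$.

\medskip
As an example, take $\ell=2$ and $q(x)=x-x^3$. With $a_0$ and $a_1$ constant, the system is
$$
\begin{cases}
\dot x_0=a_0a_1\\
\dot x_1=a_1(1-3x_0^2)\\
\dot x_2=(1-3x_0^2)(1-3x_1^2).
\end{cases}
$$
Every linear system in which it embeds has a block of size at least $10$. We run the algorithm with $k=1$ and $(w_0,w_1)=(1,3)$, which gives $s_1=1$ and $s_2=3$.

Layer $0$ consists of $a_0,a_1,b_0,b_1$ and the chain $(x_0,\,a_0a_1)$. Layer $1$ consists of the integrator $x_1$, driven by $a_1(1-3x_0^2)$, and the chain $(x_2,\cL x_2,\cL^2x_2)$. To find the input of this chain, put $y:=b_0+x_0-x_0^3$, which equals $a_0x_1$. Step 3.1 gives
$$
G=(a_0a_1)^3x_2=a_1^2\big(a_0^3b_1+a_0^2y-y^3\big),
$$
and Step 3.2 gives
$$
\cL^3x_2=\frac{\partial^3G}{\partial x_0^3}
=6a_1^2\Big(3y^2+18x_0(1-3x_0^2)\,y-(1-3x_0^2)^3-a_0^2\Big).
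$$
The variable $x_1$ has disappeared, so $x_1$ and $x_2$ can indeed share a layer. The widths are $(2,3)$. By Theorem~\ref{thm:main}, widths $(4,1)$ are also achievable, but widths $(3,2)$ are not, whatever the embedding, the couplings and the number of blocks.

\section{Summary and Outlook}\label{sec:summary}

For the systems~\eqref{eq:main}, we determined all the depths and widths of the cascades in which they embed. On this family, continuous observables and arbitrary couplings achieve nothing that polynomial ones do not. In particular, the depth of the skeleton graph used in~\cite{BC} cannot in general be lowered by a change of coordinates without creating large blocks. For quadratic systems with acyclic WDG, the worst-case width remains exponential at every fixed depth.

Several questions remain. Theorem~\ref{thm:quadratic} gives width $2^{\Omega(n/(k+2)^2)}$ in dimension $n$, and we do not know the correct dependence of the exponent on $k$. The construction uses the particular form of~\eqref{eq:main}, and we do not know whether a comparable depth reduction exists for every system meeting the cycle condition. Finally, the lower bound uses unbounded trajectories and their exact timing. It does not cover embeddings defined only on a compact set, or those that allow a change of time.

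\end{document}
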